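\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bF}{\mathbf{F}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}\newcommand{\bM}{\mathbf{M}}\newcommand{\bN}{\mathbf{N}}
\newcommand{\bO}{\mathbf{O}}\newcommand{\bP}{\mathbf{P}}\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bT}{\mathbf{T}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}
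\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bg}{\mathbf{g}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bSig}{\bm{\Sigma}}\newcommand{\bOm}{\bm{\Omega}}\newcommand{\bPhi}{\bm{\Phi}}
\newcommand{\Real}{\mathbb{R}}\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}\newcommand{\Wc}{\mathcal{W}}
\newcommand{\tra}{^{\mathsf{T}}}\newcommand{\lleq}{\preccurlyeq}\newcommand{\lgeq}{\succcurlyeq}
\newcommand{\norm}[1]{\lVert #1\rVert}\newcommand{\avg}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}\DeclareMathOperator{\range}{range}

\title{Upper and lower error bounds for approximate subspace iteration, with application to data assimilation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The first steps of randomized subspace iteration can be performed with a cheap surrogate of the target matrix, which amounts to choosing the covariance of the Gaussian test vectors. We determine how much this can gain and how much it can lose. Suppose that $\ell\ge k+4$ Gaussian vectors are multiplied by the $p$-th power of a surrogate and then $r\ge1$ times by the target. Both matrices are positive definite, their relative condition number is at most $\chi$, and they need not commute. We show that the worst-case ratio $R$ of the expected squared Frobenius projection error to the optimal rank $k$ squared error is described by
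\[
R^{\alpha-1}(R-1)\cdot t^{\alpha-1}(t-1)=c_\alpha^2\,\chi^{2p},\qquad t=\ell/k,\quad \alpha=r+p,\quad c_\alpha=(\alpha-1)^{\alpha-1}/\alpha^\alpha .
\]
The upper and lower bounds differ by seven samples if $p\le1/2$ or $\ell\ge8k+3$, and by at most $k+7$ samples otherwise. For $\ell\ge 8k+3$ this gives a threshold. If $\chi^2<(\ell-3)/k$, the excess error decays geometrically in $p$. If $\chi^2>(\ell+4)/k$, no test matrix built from the surrogate alone drives its worst case to zero. In the same range of $\ell$, recycling a basis along a drifting sequence of positive definite matrices can lose a factor exponential in the length of the sequence, and we find the best length as $\ell/k\to\infty$. The results apply to sketching with the background covariance in variational data assimilation.
\end{abstract}

\medskip
\textbf{MSC codes:} 15A45, 47A63, 65F55, 68W20.

\section{Introduction}

Let $\bA\in\Real^{m\times n}$ have rank $N$ and compact singular value decomposition (SVD) $\bA=\bU\bSig\bV\tra$, where $\bSig=\diag(\sigma_1,\dots,\sigma_N)$ and $\sigma_1\ge\dots\ge\sigma_N>0$. A randomized range-finder draws a matrix $\bZ\in\Real^{m\times\ell}$ and approximates $\bA$ by $\Pi(\bZ)\bA$, where $\Pi(\bZ)$ is the orthogonal projector onto $\range(\bZ)$. For a target rank $1\le k<N$, we measure its quality by
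\begin{equation}\label{eq:ratio}
\Err(\bA,\bZ)=\frac{\Ex\,\norm{[\bI-\Pi(\bZ)]\bA}_F^2}{\sum_{i>k}\sigma_i^2}.
\end{equation}
The denominator is the squared error of the best rank $k$ approximation, and we call $\Err-1$ the \emph{excess error}. The sketches studied here are
\begin{equation}\label{eq:sketch}
\bZ=\bU\bSig^{r}\bV\tra\bL\bG ,
\end{equation}
where $r\ge1$ is an integer, $\bL$ is a fixed matrix, and $\bG$ is a standard Gaussian matrix with $\ell$ columns. This covers $\bA(\bA\tra\bA)^q\bL\bG$ with $r=2q+1$ and, for positive semi-definite $\bA$, the sketch $\bA^{q+1}\bL\bG$ with $r=q+1$.

For $\bL=\bI$ and $r=1$, Halko, Martinsson and Tropp~\cite{HMT} proved $\Err\le1+k/(\ell-k-1)$. Epperly and Webber~\cite{EW} recently showed that this is sharp as the rank grows, and that no test matrix chosen independently of $\bA$ does better. A sharp analysis in the spectral norm is due to Witten and Cand\`es~\cite{WC}. Still for $\bL=\bI$, power iterations are analysed in~\cite{Gu}, and asymptotic formulas for a given spectrum are derived in~\cite{AGH}.

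For general $\bL$, upper bounds appear in~\cite{SHB,BT}. They were improved by Persson, Boull\'e and Kressner~\cite{PBK} and by Scotto Di Perrotolo, Diouane, G\"urol and Vasseur~\cite{SDGV}. The analysis in~\cite{SDGV} gives
\begin{equation}\label{eq:source}
\Err(\bA,\bZ)\le1+\tau_k^2+\frac{\rho_k^2}{\ell-k-1}.
\end{equation}
Here $\tau_k$ measures how far the dominant right singular subspace is from being invariant under $\bL\bL\tra$, and $\rho_k\le\kappa_2(\bL)\sqrt k\,(\sigma_{k+1}/\sigma_k)^{r-1}$, with $\kappa_2$ the 2-norm condition number.

In their Section~5.4, the authors of~\cite{SDGV} ask whether a cheap $\bL$ can take the place of an exact power step. For a Hessian from data assimilation, they observe that the background covariance does about as well as the Hessian itself, and they call this an approximate subspace iteration. Their estimate in terms of $\kappa_2(\bL)$ cannot explain the observation, because a good substitute for an ill-conditioned matrix is itself ill-conditioned. Nor does an upper bound tell when the substitution fails. Other cheap substitutes have been proposed since. In~\cite{Dau}, test vectors with an informative covariance are extracted from an ensemble of assimilations. In~\cite{CY,CD}, power steps are performed with a random sketch of $\bA$. The closest analysis is that of Chenakkod and Derezi\'nski~\cite{CD}, who prove upper bounds when the sketch is a regularized spectral approximation of $\bA$ with relative error at most $1/2$. We are not aware of a published lower bound for iteration with a given surrogate.

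In this work, we bound the \emph{worst case of \eqref{eq:ratio} from both sides}, in terms of one number that measures how far $\bL$ is from acting like $p$ exact steps. We assume that $\bL\bL\tra$ is nonsingular on the row space of $\bA$ and that $\ell\ge k+4$. No commutativity is assumed, and the bounds involve neither the dimensions nor a singular value gap. They differ by seven samples if $p\le1/2$ or $\ell\ge8k+3$, and by at most $k+7$ samples otherwise. The lower bound comes from diagonal matrices. Hence, to this accuracy, \emph{misalignment between the singular vectors of $\bA$ and $\bL$ costs nothing in the worst case}. Proving this is the main difficulty, since matrix powers above one do not preserve the semi-definite order. We use Furuta's inequality~\cite{Fur}, together with a trace inequality that controls the coupling between dominant and trailing directions.

Section~\ref{sec:prelim} collects the background. Section~\ref{sec:main} states the two-sided bound and proves a lower bound for arbitrary test matrices. Section~\ref{sec:choices} treats three choices of $\bL$: a well-conditioned matrix, a power of a surrogate, and a product of earlier matrices in a sequence. Section~\ref{sec:da} applies the results to data assimilation, and Section~\ref{sec:concl} concludes.

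\section{Preliminaries}\label{sec:prelim}

Throughout, SPD stands for symmetric positive definite and $\lleq$ denotes the semi-definite order.

\paragraph{Order-preserving operations}
If $\bX\lleq\bY$ are SPD, then $\bM\tra\bX\bM\lleq\bM\tra\bY\bM$ for every $\bM$, and $\bY^{-1}\lleq\bX^{-1}$. The L\"owner--Heinz inequality states that $\bX^\theta\lleq\bY^\theta$ for $0\le\theta\le1$; see~\cite[Chapter~V]{Bha}.

\paragraph{Furuta's inequality}
If $\bX\lleq\bY$ are SPD, $a\ge1$ and $b\ge0$, then~\cite{Fur}
\begin{equation}\label{eq:furuta}
\bX^{1+b}\lleq\bigl(\bX^{b/2}\bY^a\bX^{b/2}\bigr)^{\frac{1+b}{a+b}}
\qquad\text{and}\qquad
\bigl(\bY^{b/2}\bX^a\bY^{b/2}\bigr)^{\frac{1+b}{a+b}}\lleq\bY^{1+b}.
\end{equation}

\paragraph{Relative condition number}
For SPD matrices, let $\kappa(\bY,\bX)=\kappa_2(\bX^{-1/2}\bY\bX^{-1/2})$. This is the least $\chi$ such that $\bX\lleq c\bY\lleq\chi\bX$ for some $c>0$. It is symmetric, it is unchanged by scaling either argument, and $\kappa(\bY,\bX)\le\kappa(\bY,\bM)\,\kappa(\bM,\bX)$.

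\paragraph{Young's inequality}
For $\alpha\ge1$ and $x>1$, define
\[
c_\alpha=\frac{(\alpha-1)^{\alpha-1}}{\alpha^\alpha}\quad(c_1=1),\qquad \Psi_\alpha(x)=x^{\alpha-1}(x-1).
\]
The weighted inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:young}
\frac xs+y\,s^{\alpha-1}\ge\Bigl(\frac{x^{\alpha-1}y}{c_\alpha}\Bigr)^{1/\alpha},\qquad x,y,s>0.
\end{equation}
For $\alpha>1$, equality holds at $s^\alpha=x/((\alpha-1)y)$. We also use the refinement of Kittaneh and Manasrah~\cite{KM}: for $x,y\ge0$ and $0<\theta<1$,
\begin{equation}\label{eq:km}
x^\theta y^{1-\theta}\le\theta x+(1-\theta)y-\min\{\theta,1-\theta\}\,(\sqrt x-\sqrt y)^2 .
\end{equation}

\paragraph{Elementary estimates}
The function $\Psi_\alpha$ increases from $0$ to $\infty$ on $(1,\infty)$. One has $1/(\mathrm e\alpha)\le c_\alpha\le1/\alpha$ and
\begin{equation}\label{eq:elem}
\min\Bigl\{\frac1\alpha,\frac{\Psi_\alpha(x)}{\mathrm e}\Bigr\}\le x-1\le\Psi_\alpha(x),\qquad x-1\le\Psi_\alpha(x)^{1/\alpha}\le x .
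\end{equation}
The first inequality holds because $x^{\alpha-1}\le\mathrm e$ when $x-1\le1/\alpha$.

\paragraph{Elementary symmetric polynomials}
Let $e_j(\lambda)$ be the $j$-th elementary symmetric polynomial of $\lambda\in(0,\infty)^N$, and let $\lambda^{(i)}$ be $\lambda$ without its $i$-th entry. Then
\begin{equation}\label{eq:esp}
e_j(\lambda)=e_j(\lambda^{(i)})+\lambda_ie_{j-1}(\lambda^{(i)}),\qquad \sum_i\lambda_ie_{j-1}(\lambda^{(i)})=j\,e_j(\lambda).
\end{equation}
By Newton's inequalities~\cite[Section~2.22]{HLP}, the ratio $\gamma_j=e_j/e_{j-1}$ is non-increasing in $j$ for $1\le j\le N$.

\section{Worst-case low-rank approximation error bounds}\label{sec:main}

Assume that $\bC=\bV\tra\bL\bL\tra\bV$ is nonsingular. If $\bL$ performed $p$ exact steps, we would have $\bC=\bSig^{2p}$. We therefore define the \emph{mismatch of order $p$} by
\begin{equation}\label{eq:omega}
\omega_p(\bA,\bL)=\kappa\bigl(\bC^{1/(2p)},\bSig\bigr)^{2p}\quad(p>0),\qquad \omega_0(\bA,\bL)=\kappa_2(\bC).
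\end{equation}
The order $p$ is any non-negative real number, and may be chosen to make the bound smallest. If $\bA$ and $\bP$ are SPD and $\bL=\bP^p$, then $\omega_p(\bA,\bL)=\kappa(\bP,\bA)^{2p}$, whatever the conditioning of $\bP$.

For $\alpha,\omega\ge1$ and $t>1$, let $R_{\alpha,\omega}(t)$ be the unique solution $R>1$ of
\begin{equation}\label{eq:law}
\Psi_\alpha(R)\,\Psi_\alpha(t)=c_\alpha^2\,\omega ,
\end{equation}
and set
\[
t_-=\frac{\ell-3}{k},\qquad t_+=\frac{\ell+4}{k}.
\]
Our main result follows. Its proof is given in Appendix~\ref{app:proof}.

\begin{theorem}\label{th:main}
Let $\ell\ge k+4$, $r\ge1$, $p\ge0$, $\omega\ge1$ and $\alpha=r+p$. Let $\Wc$ be the supremum of $\Err(\bA,\bZ)$, with $\bZ$ as in \eqref{eq:sketch}, over all dimensions and all pairs $(\bA,\bL)$ such that $\rank(\bA)>k$, $\bC$ is nonsingular and $\omega_p(\bA,\bL)\le\omega$. Then
\begin{equation}\label{eq:lower}
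\Wc\ge R_{\alpha,\omega}(t_+),
\end{equation}
and this remains true when the supremum is restricted to the pairs
\begin{equation}\label{eq:example}
\bA=\diag(a_1\bI_k,\,a_2\bI_{N-k}),\qquad \bL=\bA^p\diag(\bI_k,\,\sqrt\omega\,\bI_{N-k}),\qquad a_1,a_2>0 .
\end{equation}
Moreover, if $p\le1/2$ or $\ell\ge8k+3$, then
\begin{equation}\label{eq:upper}
\Wc\le R_{\alpha,\omega}(t_-).
\end{equation}
Without either of these two conditions, one still has
\begin{equation}\label{eq:upper2}
\Psi_\alpha(\Wc)\le c_\alpha^2\,\omega\Bigl(\frac{k}{\ell-k-3}\Bigr)^{\alpha}.
\end{equation}
\end{theorem}

The upper bound \eqref{eq:upper} with $\ell+7$ samples equals the lower bound with $\ell$ samples. Since $\Psi_\alpha(t)\le t^\alpha$, the upper bound \eqref{eq:upper2} with $\ell+k+7$ samples is below the lower bound with $\ell$ samples. These numbers of samples are thus the most that any other bound in terms of $k,\ell,r,p$ and $\omega$ could save.

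Equation \eqref{eq:law} has two regimes. For fixed $\alpha$ and $\omega$, the excess error is asymptotic to $c_\alpha^2\omega(k/\ell)^{r+p}$ as $\ell/k\to\infty$. An approximate step then improves the order of convergence by as much as an exact step. When instead $\omega\to\infty$ with the other parameters fixed, \eqref{eq:elem} shows that $\Wc$ grows like $\omega^{1/(r+p)}$. Exact steps reduce this exponent, but no fixed number of them makes the loss bounded.

One may ask whether a surrogate could be put to better use than taking its powers. The next result applies to every test matrix that is drawn without access to $\bA$. The surrogate in it is the identity, so the test matrix may depend on the surrogate in any way. The reduction by a random rotation is the standard one for minimax bounds of this type; compare~\cite{WC,EW}.

\begin{theorem}\label{th:any}
Let $\ell\ge k$, $r\ge1$, $\chi^2>t_+$ and $y=\min\{\chi^2,2t_+\}$. There is a dimension $n$ such that, for every random matrix $\bOm\in\Real^{n\times\ell}$, some deterministic SPD matrix $\bA$ with $\kappa(\bI,\bA)\le\chi$ satisfies
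\[
\Err(\bA,\bA^r\bOm)\ge1+\frac{(y-t_+)^2}{4\,t_+\,y^{r+1}} .
\]
\end{theorem}

\begin{proof}
Write $t=t_+$ and set
\[
z=\frac{y-t}{2(t-1)},\qquad s_1=z^{1/r},\qquad s_2=\frac{s_1}y,\qquad f_j=\frac{s_j^r}{1+s_j^r}\quad(j=1,2).
\]
Let $n$ be the least integer with $kf_1+(n-k)f_2\ge\ell+3$. Then $n>\ell$ and $(n-k)f_2\le k(t-f_1)$. Put $\bSig^2=\diag(s_1\bI_k,s_2\bI_{n-k})$ and $\bA=\bO\bSig\bO\tra$, where $\bO$ is a Haar orthogonal matrix independent of $\bOm$. Then $\kappa(\bI,\bA)=\sqrt y\le\chi$.

Enlarging $\range(\bOm)$ can only reduce the error, so we may assume that $\bOm$ has rank $\ell$. The error equals $\norm{[\bI-\Pi(\bSig^r\bO\tra\bOm)]\bSig}_F^2$, and $\range(\bO\tra\bOm)$ has the same distribution as $\range(\bG)$. By Lemma~\ref{lem:proj} with $\bK=\bSig^{2r}$, the mean error is at least $ks_1(1-f_1)+(n-k)s_2(1-f_2)$. Dividing by $(n-k)s_2$, we find that the excess error, averaged over $\bO$, is at least
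\[
\frac{ky(1-f_1)}{n-k}-f_2\ \ge\ f_2\Bigl(\frac{y(1-f_1)}{t-f_1}-1\Bigr)=f_2\Bigl(\frac{y}{t+(t-1)z}-1\Bigr)=f_2\,\frac{y-t}{y+t}.
\]
Finally, $y+t\le2y$ and $f_2=(y-t)/(y-t+2(t-1)y^r)\ge(y-t)/(2ty^r)$. Some realization of $\bO$ does at least as badly as the average.
\end{proof}

\section{Consequences for three choices of the covariance matrix}\label{sec:choices}

\subsection{A well-conditioned covariance ($p=0$)}

We begin with the case where only $\kappa_2(\bL)$ is known.

\begin{corollary}\label{cor:kappa}
Let $\ell\ge k+4$, and let $\bL$ have full row rank with $\kappa_2(\bL)\le\kappa$. For every $\bA$ of rank larger than $k$, the sketch \eqref{eq:sketch} satisfies
\[
\Err(\bA,\bZ)\le1+\frac{c_r^2\,\kappa^2\,k^r}{(\ell-3)^{r-1}(\ell-k-3)} .
\]
For $r=1$, the supremum over such pairs $(\bA,\bL)$ lies between $1+\kappa^2k/(\ell-k+4)$ and $1+\kappa^2k/(\ell-k-3)$.
\end{corollary}

\begin{proof}
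Since $\kappa_2(\bC)\le\kappa^2$, we can apply Theorem~\ref{th:main} with $p=0$ and $\omega=\kappa^2$, and then use $R-1\le\Psi_r(R)$. The matrix $\bL$ in \eqref{eq:example} has condition number $\kappa$.
\end{proof}

In \eqref{eq:source}, and in the corresponding bound~\cite[Eq.~(2.9)]{PBK}, the misalignment term does not decrease with $\ell$. Corollary~\ref{cor:kappa} shows that, once $\rho_k^2$ is replaced by $\kappa^2k$, the term $\tau_k^2$ can be deleted at the price of two samples. It also shows that the factor $\kappa^2$ is necessary. On an individual matrix, for instance one with a large gap, \eqref{eq:source} can still be the smaller bound.

\subsection{The approximate subspace iteration ($\bL=\bP^p$)}

\begin{corollary}\label{cor:surrogate}
Let $\ell\ge8k+3$, $r\ge1$, $p>0$ and $\chi\ge1$. Let $\Wc_p$ be the supremum of $\Err(\bA,\bA^r\bP^p\bG)$ over SPD matrices with $\kappa(\bP,\bA)\le\chi$. Then
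\[
R_{r+p,\,\chi^{2p}}(t_+)\le\Wc_p\le R_{r+p,\,\chi^{2p}}(t_-).
\]
If $\chi^2<t_-$, then
\[
\Wc_p-1\le\frac{(\chi^2/t_-)^p}{(r+p)^2\,\Psi_r(t_-)}\qquad\text{and}\qquad\liminf_{p\to\infty}\,(\Wc_p-1)^{1/p}\ge\frac{\chi^2}{t_+}.
\]
If $\chi^2>t_+$, then $\liminf_{p\to\infty}\Wc_p\ge\chi^2/t_+>1$.
\end{corollary}

\begin{proof}
The pair \eqref{eq:example} with $\omega=\chi^{2p}$ corresponds to $\bP=\bA\diag(\bI_k,\chi\bI_{N-k})$, so Theorem~\ref{th:main} gives the first claim. For $R=R_{r+p,\chi^{2p}}(t)$, equation \eqref{eq:law} reads $\Psi_{r+p}(R)=c_{r+p}^2(\chi^2/t)^p/\Psi_r(t)$. The other claims follow from \eqref{eq:elem} and the bounds on $c_\alpha$.
\end{proof}

Below the threshold $\chi^2\approx\ell/k$, each further surrogate product thus multiplies the worst-case excess error by about $\chi^2k/\ell$, for large $p$. Theorem~\ref{th:any} shows that no other test matrix built from $\bP$ moves this threshold. If $\chi^2\ge2t_+$, it gives a worst-case excess error of at least $2^{-r-3}t_+^{-r}$ for every such test matrix. For fixed $r$, this is the order in $k/\ell$ that $\bL=\bI$ already achieves, by Corollary~\ref{cor:kappa}.

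For comparison, take $r=1$ and the pair \eqref{eq:example} with $a_1\downarrow a_2$. The formula in~\cite[Theorem~3.2]{SDGV} gives $\rho_k^2\to k\chi^{2p}$. Over the present class, \eqref{eq:source} therefore cannot certify an excess error below $\chi^{2p}k/(\ell-k-1)$, which grows exponentially in $p$ when $\chi>1$. By \eqref{eq:upper2} and \eqref{eq:elem}, the true excess error is at most $\chi^{2p/(p+1)}k/(\ell-k-3)$ for all $\ell\ge k+4$. By \eqref{eq:lower}, the exponent $2p/(p+1)$ is optimal.

\subsection{Recycling along a sequence ($\bL=\bA_{J-1}\cdots\bA_1$)}

Suppose that SPD matrices $\bA_1,\bA_2,\dots$ are to be approximated in turn, and that the whole $\ell$-dimensional basis found for each one is the test matrix for the next. In exact arithmetic, the sketch for $\bA_J$ is then $\bZ=\bA_J\cdots\bA_1\bG$. This is an untruncated form of the reuse of earlier approximations considered in~\cite[Sections~4.4 and~5.4.2]{SDGV}, with no fresh randomness added.

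\begin{corollary}\label{cor:recycle}
Let $\ell\ge8k+3$, $\chi>1$ and $J\ge1$. Let $\Wc^{(J)}$ be the supremum of $\Err(\bA_J,\bA_J\cdots\bA_1\bG)$ over SPD sequences with $\kappa(\bA_j,\bA_{j+1})\le\chi$ for all $j<J$. Then, with $\omega=\chi^{J(J-1)}$,
\begin{equation}\label{eq:recycle}
R_{J,\omega}(t_+)\le\Wc^{(J)}\le R_{J,\omega}(t_-).
\end{equation}
As $J\to\infty$, all limit points of $\Wc^{(J)}/\chi^{J-1}$ lie in $[1/t_+,1/t_-]$. As $\ell/k\to\infty$ with $\chi$ fixed,
\begin{equation}\label{eq:window}
-\log\Bigl(\min_J\Wc^{(J)}-1\Bigr)=\frac{\log^2(\chi\ell/k)}{4\log\chi}+O\bigl(\log\log(\ell/k)\bigr),
\end{equation}
and the same estimate holds for $J$ equal to an integer nearest to $\log(\chi\ell/k)/(2\log\chi)$.
\end{corollary}

\begin{proof}
For $J=1$, \eqref{eq:recycle} is Theorem~\ref{th:main} with $p=0$ and $\omega=1$. Let $J\ge2$, $\bL_j=\bA_j\cdots\bA_1$ and $\bN_j=(\bL_j\bL_j\tra)^{1/(2j)}$. We claim that $\kappa(\bN_j,\bA_j)\le\chi^{(j-1)/2}$. This is clear for $j=1$. If it holds for $j$, then $\kappa(\bN_j,\bA_{j+1})\le\chi^{(j+1)/2}$. Since $\bN_{j+1}^{2(j+1)}=\bA_{j+1}\bN_j^{2j}\bA_{j+1}$, Lemma~\ref{lem:order} with $r=1$ and $p=j$ gives $\kappa(\bN_{j+1},\bA_{j+1})\le\chi^{j/2}$, as claimed.

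It follows that $\omega_{J-1}(\bA_J,\bL_{J-1})=\kappa(\bN_{J-1},\bA_J)^{2(J-1)}\le\omega$, and \eqref{eq:upper} gives the upper bound in \eqref{eq:recycle}. The sequence $\bA_j=\diag(a_1\bI_k,\chi^{J-j}a_2\bI_{N-k})$ produces the pair \eqref{eq:example}, which gives the lower bound.

Now let $t\in\{t_-,t_+\}$, $R=R_{J,\omega}(t)$ and $J_*=\log(\chi t)/(2\log\chi)$. Equation \eqref{eq:law} becomes
\[
\Psi_J(R)=\frac{c_J^2}{1-1/t}\Bigl(\frac{\chi^{J-1}}{t}\Bigr)^J=\frac{c_J^2}{1-1/t}\,\chi^{(J-J_*)^2-J_*^2}.
\]
We apply \eqref{eq:elem} in four ways. As $J\to\infty$, it gives $R\sim\chi^{J-1}/t$. If $|J-J_*|\le1$, it gives $R-1\le2\chi^{1-J_*^2}$. If $J\le4J_*$, it gives $R-1\ge\mathrm e^{-3}(4J_*)^{-2}\chi^{-J_*^2}$. If $J>4J_*$, it gives $R\ge(\mathrm eJ)^{-2/J}\chi^{J-2J_*}\ge\mathrm e^{-2}\chi t$, which exceeds $2$ for large $t$. Since $|t-\ell/k|\le4$, the last three estimates prove \eqref{eq:window} and the statement about the choice of $J$.
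\end{proof}

Recycling over a logarithmic number of steps therefore makes the excess error smaller than any power of $k/\ell$, with a single range-finding product per matrix. Recycling indefinitely is exponentially bad in the worst case, however small the fixed drift $\chi>1$ is. This supports keeping some fresh randomness, which was found beneficial in the experiments of~\cite{SDGV}.

\section{Application to variational data assimilation}\label{sec:da}

The matrix approximated in~\cite[Section~5]{SDGV} is
\[
\bPhi=\bW\bH\tra\bR^{-1}\bH\bW,\qquad \bW=\bB^{1/2},
\]
where $\bB$ and $\bR$ are the SPD background and observation error covariances and $\bH\in\Real^{m\times n}$ is the observation operator. The choices $\bL=\bW$ and $\bL=\bB$ proposed there are $\bL=\bB^p$ with $p=1/2$ and $p=1$. In two cases, the mismatch is controlled by the observations alone.

\begin{proposition}\label{prop:da}
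Let $p>0$.
\begin{enumerate}
\item[(i)] If $\bH$ has full column rank, then $\omega_p(\bPhi,\bB^p)=\kappa_2(\bH\tra\bR^{-1}\bH)^{2p}$. Every pair \eqref{eq:example} arises in this way, with $\bH=\bI$ and diagonal $\bB$ and $\bR$.
\item[(ii)] If $n=hm$, $\bB$ is circulant, $\bH$ selects every $h$-th grid point and $\bR$ is a multiple of the identity, then $\omega_p(\bPhi,\bB^p)\le h^{2p}$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), note that $\bB^{-1/2}\bPhi\bB^{-1/2}=\bH\tra\bR^{-1}\bH$. To obtain \eqref{eq:example}, take $\bR=\diag(\bI_k,\omega^{1/(2p)}\bI_{N-k})$ and $\bB=\bA\bR$.

For (ii), we may take $\bR=\bI$. In the discrete Fourier basis, $\bB=\diag(b_j)$ and $\bH\tra\bH$ is block diagonal. It has one $h\times h$ block for each class $\Gamma$ of frequencies modulo $m$, and all entries of that block equal $1/h$. Each class thus contributes one nonzero eigenvalue $\phi_\Gamma=h^{-1}\sum_{j\in\Gamma}b_j$ of $\bPhi$, with eigenvector proportional to $(\sqrt{b_j})_{j\in\Gamma}$. The mismatch is unchanged by a unitary change of basis of $\range(\bPhi)$. In the basis of these eigenvectors, $\bC^{1/(2p)}$ is diagonal with entries
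\[
\Bigl(\sum_{j\in\Gamma}b_j^{1+2p}\Big/\sum_{j\in\Gamma}b_j\Bigr)^{1/(2p)}.
\]
This is a power mean of the $b_j$ with weights proportional to $b_j$. It is at least the harmonic mean with the same weights, which is $\phi_\Gamma$, and at most $\max_{j\in\Gamma}b_j\le h\phi_\Gamma$.
\end{proof}

Write $\chi=\kappa_2(\bH\tra\bR^{-1}\bH)$ in case (i) and $\chi=h$ in case (ii). For the sketch $\bPhi\bB\bG$ we have $\alpha=2$, and
\[
R_{2,\chi^2}(t)=\frac12\Bigl(1+\sqrt{1+\frac{\chi^2}{4t(t-1)}}\Bigr).
\]
For the standard sketch $\bPhi\bG$, the corresponding value is $R_{1,1}(t)=t/(t-1)$. The first is the smaller of the two exactly when $\chi<4t/\sqrt{t-1}$.

As an illustration of these formulas, let $k=20$ and $\ell=203$. The sharp bound over all matrices for the standard sketch is $1+20/182\approx1.110$. With $\bL=\bB$ and $\chi\le5$, Theorem~\ref{th:main} guarantees $\Err\le1.018$, whatever $\kappa_2(\bB)$ is. On a periodic grid, this covers both observation spacings $h=2$ and $h=5$ used in~\cite{SDGV}. On the other hand, there is a fully observed problem, with observation error variances that differ by a factor $100$, on which the same choice of $\bL$ gives $\Err>3$.

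\section{Conclusions}\label{sec:concl}

We have shown that equation \eqref{eq:law} describes the worst-case error of approximate subspace iteration, to within seven samples if $p\le1/2$ or $\ell\ge8k+3$, and to within $k+7$ samples otherwise. For $\ell\ge8k+3$, a surrogate with relative condition number $\chi$ gives geometric convergence when $\chi^2<(\ell-3)/k$. When $\chi^2>(\ell+4)/k$, no test matrix built from it alone gives convergence in the worst case.

We have not proved \eqref{eq:upper} when $p>1/2$ and $\ell<8k+3$, and we know of no counterexample in that range. Our upper bounds concern the projection onto all $\ell$ computed directions. The error after truncation to rank $k$, and surrogates that match $\bA$ only up to an additive shift, remain to be studied.

\appendix

\section{Proof of Theorem~\ref{th:main}}\label{app:proof}

We first replace the expected projector by a resolvent. Approximations of this kind are due to Derezi\'nski, Liang, Liao and Mahoney~\cite{DLLM}; see also~\cite{DR}. We need a version with explicit constants as a tool, so we include a proof. It combines a leave-one-out argument with the ratios of symmetric polynomials that are familiar from volume sampling~\cite{GS}.

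\begin{lemma}\label{lem:proj}
Let $\bK\in\Real^{N\times N}$ be SPD, $\bF=\bK(\bI+\bK)^{-1}$ and $\Pi=\Pi(\bK^{1/2}\bG)$, where $\bG\in\Real^{N\times\ell}$ is standard Gaussian. If $\tr\bF\le\ell-3$, then $\Ex\,\Pi\lgeq\bF$. If $\tr\bF\ge\ell+3$, then $\Ex\,\Pi\lleq\bF$.
\end{lemma}

\begin{proof}
We may assume $\bK=\diag(\lambda)$. If $N\le\ell$, then $\Pi=\bI$ and there is nothing to prove, so let $N>\ell$. Changing the signs of rows of $\bG$ shows that $\Ex\,\Pi$ is diagonal. Put $\delta_i=1-\Ex\,\Pi_{ii}$ and $\varphi_\ell(\lambda)=\sum_i\lambda_i\delta_i$.

Let $\bg_j\tra$ be the rows of $\bG$, and let $\bM=\sum_{j\ne i}\lambda_j\bg_j\bg_j\tra$, which is almost surely invertible. The Sherman--Morrison formula gives $1-\Pi_{ii}=(1+\lambda_i\bg_i\tra\bM^{-1}\bg_i)^{-1}$. The matrix $\bM$ is independent of $\bg_i$ and its distribution is invariant under orthogonal conjugation. Hence $\bg_i\tra\bM^{-1}\bg_i$ is distributed as $\norm{\bg_i}_2^2/\xi$, where $\xi=1/(\bM^{-1})_{\ell\ell}$. After row $i$ of $\bK^{1/2}\bG$ is deleted, $\xi$ is the squared distance from the last column to the span of the others. Thus $\Ex\,\xi=\varphi_{\ell-1}(\lambda^{(i)})$. For $\ell\ge3$ we have $\Ex\norm{\bg_i}_2^{-2}=1/(\ell-2)$, and the concavity of $x\mapsto x/(x+\lambda_i)$ yields
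\begin{equation}\label{eq:jensen}
\delta_i\le\frac{x_i}{x_i+\lambda_i},\qquad x_i=\frac{\varphi_{\ell-1}(\lambda^{(i)})}{\ell-2}.
\end{equation}

We claim that $\varphi_\ell(\lambda)\le(\ell-1)\gamma_{\ell-1}(\lambda)$ whenever $2\le\ell<N$. For $\ell=2$, this says $\varphi_2(\lambda)\le\sum_i\lambda_i$, which is clear. For $\ell\ge3$, the induction hypothesis gives $x_i\le\gamma_{\ell-2}(\lambda^{(i)})$. By \eqref{eq:jensen} and \eqref{eq:esp},
\begin{equation}\label{eq:delta}
\delta_i\le\frac{\gamma_{\ell-2}(\lambda^{(i)})}{\gamma_{\ell-2}(\lambda^{(i)})+\lambda_i}=\frac{e_{\ell-2}(\lambda^{(i)})}{e_{\ell-2}(\lambda)} .
\end{equation}
Multiplying by $\lambda_i$ and summing proves the claim, and so \eqref{eq:delta} holds for all $3\le\ell<N$.

Suppose that $\tr\bF\le\ell-3$. Then $j=\ell-2\ge2$. By \eqref{eq:esp}, $\gamma_j(\lambda)$ is a weighted average of $\gamma_j(\lambda^{(i)})$ and $\gamma_{j-1}(\lambda^{(i)})$, so that $\gamma_j(\lambda^{(i)})\le\gamma_j(\lambda)\le\gamma_{j-1}(\lambda^{(i)})$. Therefore
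\[
\sum_i\frac{\lambda_i}{\lambda_i+\gamma_j(\lambda)}\ge\sum_i\frac{\lambda_i}{\lambda_i+\gamma_{j-1}(\lambda^{(i)})}=\sum_i\frac{\lambda_ie_{j-2}(\lambda^{(i)})}{e_{j-1}(\lambda)}=\ell-3\ge\sum_i\frac{\lambda_i}{\lambda_i+1}.
\]
It follows that $\gamma_j(\lambda^{(i)})\le\gamma_j(\lambda)\le1$. Now \eqref{eq:delta} gives $\delta_i\le1/(1+\lambda_i)$, which is the first assertion.

For the second, the orthogonal complement of $\range(\bK^{1/2}\bG)$ is $\bK^{-1/2}\range(\bG)^\perp$. Hence $\bI-\Pi$ is distributed as $\Pi(\bK^{-1/2}\bG')$, where $\bG'$ is standard Gaussian with $N-\ell$ columns. Replacing $\bK$ by $\bK^{-1}$ replaces $\bF$ by $\bI-\bF$, whose trace is at most $N-\ell-3$. The first assertion gives $\bI-\Ex\,\Pi\lgeq\bI-\bF$.
\end{proof}

The next lemma shows that exact steps contract the mismatch at the same rate as they would for commuting matrices.

\begin{lemma}\label{lem:order}
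Let $\bX\lleq\bY\lleq\chi\bX$ be SPD, $r\ge1$, $p>0$, $\alpha=r+p$ and $\bK=\bX^r\bY^{2p}\bX^r$. Then
\[
\bX^{2\theta}\lleq\bK^{\theta/\alpha}\lleq\chi^{2p\theta/\alpha}\,\bX^{2\theta}\qquad\text{for}\quad0\le\theta\le\beta:=r+\min\{p,1/2\}.
\]
In particular, $\kappa(\bK^{1/(2\alpha)},\bX)\le\kappa(\bY,\bX)^{p/\alpha}$ for all SPD $\bX$ and $\bY$.
\end{lemma}

\begin{proof}
By the L\"owner--Heinz inequality, it suffices to treat $\theta=\beta$. If $p\le1/2$, then $\beta=\alpha$ and $\bX^{2p}\lleq\bY^{2p}\lleq\chi^{2p}\bX^{2p}$. Conjugation by $\bX^r$ gives the result.

If $p>1/2$, we use \eqref{eq:furuta} with $a=2p$ and $b=2r$, so that $1+b=2\beta$ and $a+b=2\alpha$. The first inequality, applied to $\bX\lleq\bY$, gives $\bX^{2\beta}\lleq\bK^{\beta/\alpha}$. The second, applied to $\bY\lleq\chi\bX$, gives $(\chi^{2r}\bK)^{\beta/\alpha}\lleq\chi^{2\beta}\bX^{2\beta}$, which is the upper bound.

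The last statement follows by scaling $\bY$ and taking $\theta=1/2$.
\end{proof}

We next record two scalar inequalities. Fix $\alpha\ge1$, $\eta\ge1$, $t>1$ and $\psi>0$, and define $f$, $\nu$, $R>1$ and $\varepsilon$ by
\begin{equation}\label{eq:params}
f(s)=\frac{s^\alpha}{1+s^\alpha},\qquad \nu=\Bigl(\frac{c_\alpha}{\psi}\Bigr)^{1/\alpha},\qquad \Psi_\alpha(R)\,\psi=c_\alpha^2\eta^\alpha,\qquad\varepsilon=R-1 .
\end{equation}
Inequality \eqref{eq:young} at $(R,\varepsilon,1/s)$ reads $Rs+\varepsilon s^{1-\alpha}\ge\eta\nu$. Multiplying by $f(s)/\eta$ gives
\begin{equation}\label{eq:tail}
\nu f(s)\le\frac s\eta\,\bigl(\varepsilon+f(s)\bigr),\qquad s>0 .
\end{equation}
If $\psi=\Psi_\alpha(t)$, then \eqref{eq:young} at $(t,t-1,s)$ reads $s\le\nu t+\nu(t-1)s^\alpha$, that is,
\begin{equation}\label{eq:head}
s\bigl(1-f(s)\bigr)+\nu f(s)\le\nu t,\qquad s>0 .
\end{equation}
For $\alpha>1$, equality holds in \eqref{eq:head} at $s_1$ and in \eqref{eq:tail} at $s_2$, where
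\begin{equation}\label{eq:contact}
s_1^\alpha=\frac{t}{(\alpha-1)(t-1)},\qquad s_2^\alpha=\frac{(\alpha-1)\varepsilon}{R}.
\end{equation}
The following trace inequality is the core of the proof.

\begin{proposition}\label{prop:trace}
Let $1\le\beta\le\alpha$, $\eta\ge1$ and $t>1$. Let $\bT=\diag(\mu_1,\dots,\mu_N)$ and $\bS$ be SPD, with $\bT^\theta\lleq\bS^\theta\lleq\eta^\theta\bT^\theta$ for $0\le\theta\le\beta$. Let $\bF=f(\bS)$ and suppose that $\tr\bF=kt$. Then
\[
\tr\bigl(\bT(\bI-\bF)\bigr)\le R\sum_{i>k}\mu_i ,
\]
with $R$ as in \eqref{eq:params}, in each of the following cases:
\begin{enumerate}
\item[(a)] $\psi=\Psi_\alpha(t)$ and $\beta=\alpha$;
\item[(b)] $\psi=(t-1)^\alpha$;
\item[(c)] $\psi=\Psi_\alpha(t)$, $\beta\ge3/2$ and $t\ge8$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\Delta_i=\mu_i(1-\bF_{ii})+\nu\bF_{ii}$. Since $\tr\bF=kt$, we must show that
\begin{equation}\label{eq:goal}
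\sum_{i}\Delta_i\le k\nu t+R\sum_{i>k}\mu_i .
\end{equation}
Note that $\Delta_i-R\mu_i=\nu\bF_{ii}-\mu_i(\varepsilon+\bF_{ii})$.

\paragraph{Case (a).}
Since inversion reverses the order, the hypothesis with $\theta=\alpha$ gives $f(\bT)\lleq\bF\lleq f(\eta\bT)$. For each $i$, we thus have $\bF_{ii}=f(s)$ for some $s\in[\mu_i,\eta\mu_i]$. Then \eqref{eq:head} gives $\Delta_i\le\nu t$ and \eqref{eq:tail} gives $\Delta_i\le R\mu_i$. Using the first for $i\le k$ and the second for $i>k$ proves \eqref{eq:goal}.

\paragraph{Reduction to the first $k$ indices.}
In the other two cases, we bound the trailing terms together. By \eqref{eq:tail},
\[
\bT\lgeq\eta^{-1}\bS\lgeq\nu\bF(\varepsilon\bI+\bF)^{-1}.
\]
Let $\bE$ be the projector onto the last $N-k$ coordinates. Let $(\phi_a,\bu_a)$ be orthonormal eigenpairs of $\bF$. Since $\bE(\varepsilon\bI+\bF)\bE$ is positive semi-definite,
\begin{align*}
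\sum_{i>k}\mu_i(\varepsilon+\bF_{ii})=\tr\bigl(\bE(\varepsilon\bI+\bF)\bE\,\bT\bigr)
&\ge\nu\sum_{a,b}(\bu_a\tra\bE\bu_b)^2\,\frac{(\varepsilon+\phi_a)\,\phi_b}{\varepsilon+\phi_b}\\
&\ge\nu\sum_{a,b}(\bu_a\tra\bE\bu_b)^2\sqrt{\phi_a\phi_b}=\nu\,\norm{\bE\bF^{1/2}\bE}_F^2 .
\end{align*}
The second inequality pairs the terms $(a,b)$ and $(b,a)$ and compares their arithmetic and geometric means. As $\bF_{ii}=\sum_j(\bF^{1/2})_{ij}^2$, we obtain
\[
\sum_{i>k}(\Delta_i-R\mu_i)\le\nu\sum_{i\le k}\sum_{j>k}(\bF^{1/2})_{ij}^2\le\nu\sum_{i\le k}\bigl(\bF_{ii}-(\bF^{1/2})_{ii}^2\bigr).
\]
Fix $i\le k$, and write $\avg g=(g(\bS))_{ii}$ for a function $g$ of $s$. This is an average with respect to a probability measure on the spectrum of $\bS$. Inequality \eqref{eq:goal} will follow if we prove
\begin{equation}\label{eq:goal2}
\mu_i\avg{1-f}+\nu\avg f+\nu\bigl(\avg f-\avg{\sqrt f}^2\bigr)\le\nu t .
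\end{equation}
For this we use $\bS^{-\theta}\lleq\bT^{-\theta}$, which gives
\begin{equation}\label{eq:moment}
\avg{s^{-\theta}}\le\mu_i^{-\theta},\qquad0\le\theta\le\beta .
\end{equation}

\paragraph{Case (b).}
By \eqref{eq:young} with $x=y=1$, we have $s(1-f(s))\le c_\alpha^{1/\alpha}=\nu(t-1)$. With \eqref{eq:moment} for $\theta=1$, this gives $\mu_i\avg{1-f}\le\nu(t-1)$. Since $\sqrt f\ge f$, we also have $2\avg f-\avg{\sqrt f}^2\le2\avg f-\avg f^2\le1$. This proves \eqref{eq:goal2}.

\paragraph{Case (c).}
Here $\alpha\ge3/2$. Let $f_1=f(s_1)=t/(\alpha t-\alpha+1)$ and $\delta=1/(t-f_1)\le1/7$. Equality in \eqref{eq:head} at $s_1$ means that $s_1(1-f_1)=\nu/\delta$. Define the following functions of $s$:
\begin{gather*}
w=\frac{s(1-f)}{s_1(1-f_1)}=\Bigl(\frac f{f_1}\Bigr)^{1/\alpha}\Bigl(\frac{1-f}{1-f_1}\Bigr)^{1-1/\alpha},\\
u=\bigl(\sqrt f-\sqrt{f_1}\bigr)^2,\qquad v=\delta(f-f_1+u)=2\delta\sqrt f\,\bigl(\sqrt f-\sqrt{f_1}\bigr).
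\end{gather*}
Then $|v|\le2/7$ and $v^2\le4u/49$. We show that $w^3\le1-3v$.

Apply \eqref{eq:km} with $\theta=1/\alpha$, $x=f/f_1$ and $y=(1-f)/(1-f_1)$. The value of $f_1$ gives $\theta x+(1-\theta)y=1-\delta(f-f_1)$. The numbers $x$ and $y$ lie on opposite sides of $1$, so $(\sqrt x-\sqrt y)^2\ge(\sqrt x-1)^2=u/f_1$. Furthermore, $\min\{\theta,1-\theta\}\ge1/(2\alpha)$ and $1/(\alpha f_1)\ge1-1/t\ge7/8$. Hence
\[
0\le w\le1-\delta(f-f_1)-\tfrac7{16}u\le1-v-\bigl(\tfrac7{16}-\tfrac17\bigr)u\le1-v-3v^2,
\]
where the last step uses $\frac7{16}-\frac17>\frac{12}{49}$. With $z=1+3v\in[1/7,13/7]$, expanding the cube gives
\[
(1-v-3v^2)^3=1-3v-3v^2\Bigl[3-z^2\Bigl(1-\frac{z(z-1)}9\Bigr)\Bigr].
\]
The function $z^2(1-z(z-1)/9)$ has derivative $z(18+3z-4z^2)/9>0$ on $(0,2]$, and its value at $13/7$ is $20449/7203<3$. The bracket is therefore positive, and $w^3\le1-3v$.

H\"older's inequality and \eqref{eq:moment} with $\theta=3/2$ now yield
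\begin{align*}
\mu_i\avg{1-f}=\frac\nu\delta\,\mu_i\avg{w\,s^{-1}}&\le\frac\nu\delta\,\avg{w^3}^{1/3}\le\frac\nu\delta\bigl(1-3\avg v\bigr)^{1/3}\\
&\le\frac\nu\delta\bigl(1-\avg v\bigr)=\nu t-\nu\avg f-\nu\avg u .
\end{align*}
The variance $\avg f-\avg{\sqrt f}^2$ of $\sqrt f$ is at most its mean squared distance $\avg u$ from the constant $\sqrt{f_1}$. This proves \eqref{eq:goal2}.
\end{proof}

\paragraph{Proof of Theorem~\ref{th:main}.}
Let $\eta=\omega^{1/\alpha}$, $\bT=\bSig^2$, $\bK=\bSig^r\bC\bSig^r$ and $\bS=\bK^{1/\alpha}$, so that $\bF=f(\bS)=\bK(\bI+\bK)^{-1}$. The sketch $\bZ$ is distributed as $\bU\bK^{1/2}\bG$, with $\bG\in\Real^{N\times\ell}$ standard Gaussian. The numerator of \eqref{eq:ratio} therefore equals $\tr(\bT(\bI-\Ex\,\Pi))$, with $\Pi$ as in Lemma~\ref{lem:proj}.

\emph{Upper bounds.} If $N\le\ell$, the error vanishes, so let $N>\ell$. Scaling $\bA$ or $\bL$ changes neither $\Err$ nor $\omega_p$. We scale $\bL$ so that $\bSig\lleq\bC^{1/(2p)}\lleq\omega^{1/(2p)}\bSig$, or $\bI\lleq\bC\lleq\omega\bI$ if $p=0$. The substitution $(\bA,\bL)\mapsto(a\bA,a^p\bL)$ preserves these relations and multiplies $\bK$ by $a^{2\alpha}$. We choose $a>0$ so that $\tr\bF=\ell-3=kt_-$. By Lemma~\ref{lem:proj}, the numerator of \eqref{eq:ratio} is at most $\tr(\bT(\bI-\bF))$.

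The order hypothesis of Proposition~\ref{prop:trace} holds with $\beta=r+\min\{p,1/2\}$. For $p>0$ this is Lemma~\ref{lem:order}. For $p=0$ it follows from $\bT^r\lleq\bK\lleq\omega\bT^r$ and the L\"owner--Heinz inequality. We apply the proposition with $t=t_-$. If $p\le1/2$, case (a) gives \eqref{eq:upper}. If $p>1/2$ and $\ell\ge8k+3$, case (c) gives \eqref{eq:upper}. Case (b) always applies and gives \eqref{eq:upper2}.

\emph{Lower bound.} Take $t=t_+$ and $\psi=\Psi_\alpha(t)$ in \eqref{eq:params}, so that $R=R_{\alpha,\omega}(t_+)$. Given $s_1,s_2>0$, put $f_j=f(s_j)$ and consider the pair \eqref{eq:example} with $a_1^2=s_1$ and $a_2^2=s_2/\eta$. Its mismatch is $\omega$, and $\bK=\diag(s_1^\alpha\bI_k,s_2^\alpha\bI_{N-k})$. Let $N$ be the least integer for which $\tr\bF=kf_1+(N-k)f_2\ge\ell+3$. Then $N>k$ and $\tr\bF<\ell+3+f_2<kt$. The denominator of \eqref{eq:ratio} is at most $(N-k)a_2^2$. By Lemma~\ref{lem:proj}, the numerator is at least
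\begin{equation}\label{eq:lowersum}
\tr\bigl(\bT(\bI-\bF)\bigr)=k\bigl[s_1(1-f_1)+\nu f_1\bigr]+(N-k)\bigl[a_2^2(1-f_2)+\nu f_2\bigr]-\nu\tr\bF .
\end{equation}

If $\alpha>1$, choose $s_1$ and $s_2$ as in \eqref{eq:contact}. The two brackets then equal $\nu t$ and $Ra_2^2$. Since $\tr\bF<kt$, the quantity \eqref{eq:lowersum} is at least $R(N-k)a_2^2$, and $\Err\ge R$.

If $\alpha=1$, then $\nu=1/(t-1)$ and $R=1+\omega\nu$, and the brackets equal $\nu tf_1$ and $Ra_2^2(1-f_2)$. For large $s_1$ and small $s_2$, we have $ktf_1\ge\ell+3+f_2>\tr\bF$, so that $\Err\ge R(1-f_2)$. Letting $s_2\to0$ completes the proof.\hfill$\square$

\end{document}
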